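# Prescribed iteration counts for the randomized block subsampling Kaczmarz–Motzkin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block subsampling Kaczmarz–Motzkin method samples $\beta$ equations and projects onto the $\delta$ with the largest residuals. We determine how its worst-case iteration count can depend on $(\beta,\delta)$ in any fixed range $\beta\le B$, for consistent systems with unit rows and full column rank. On the pairs $2\le\delta<\beta\le B$, every positive function is attained by a single matrix, up to a common scale factor and an arbitrarily small relative error. On the whole range, the counts obey two order relations and no others, up to constants depending on $B$. We also show that the largest possible speed-up over uniform blocks of size $\delta$ lies between $\binom{\beta}{\delta}$ and $6\binom{\beta}{\delta}$. The examples have $O(B^2)$ columns, are very tall and ill-conditioned, and have repeated rows.

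**Keywords:** Kaczmarz method; Motzkin method; block size; sample size; lower bounds

**MSC:** 65F10, 65F20

## 1. Introduction

We study a consistent system
$$Ax=b,\tag{1}$$
in which $A\in\mathbb R^{m\times n}$ has full column rank and is *standardized*, that is, its rows are unit vectors. The randomized Kaczmarz (RK) method [2] projects onto one random equation per step, and the randomized block Kaczmarz (RBK) method [3, 4] onto a random block. The sampling Kaczmarz–Motzkin (SKM) method [5] uses the most violated equation of a random sample.

In 2022, Zhang and Li [1] merged these ideas in the randomized block subsampling Kaczmarz–Motzkin (RB-SKM) method, which keeps the $\delta$ most violated of $\beta$ sampled equations. It contains SKM ($\delta=1$) and RBK ($\delta=\beta$), so the new methods are those with $2\le\delta<\beta$. In their experiments the running time is U-shaped in each parameter. They leave the optimal choice of $\beta$ and $\delta$ open.

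Without greed, the rate is governed by an expected projector [4] and improves with the block size. The improvement is quantified for Gaussian sketches in [8]. With greed, the analyses in [1, 5, 6, 7] and the heuristic for choosing $\beta$ in [5, Section 4] rest on the progress of a single step. However, different parameters lead to different iterates. We know of no earlier result that describes which dependence on the parameters can occur over a whole run.

In this paper we give such a description for every fixed range $\beta\le B$. Let $T(\beta,\delta)$ be the number of iterations needed to halve the mean squared error from every initial guess. We prove the following.

- On $2\le\delta<\beta\le B$, the function $T$ can be prescribed, up to a common factor and to any relative accuracy (Corollary 1). Thus there is no general monotonicity or U-shape, and any one of these pairs can beat all the others by an arbitrary factor.
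- On $1\le\delta\le\beta\le B$, up to constants depending on $B$, RK is the slowest method, and RBK is the fastest among the methods whose blocks are no larger than its own. These are the only restrictions on the ratios of the counts (Theorem 1 and Corollary 2).
- The supremum of $T(\delta,\delta)/T(\beta,\delta)$ over all matrices is $\binom\beta\delta$, up to a factor 6 (Corollary 3).

The question is modelled on the theorem of Greenbaum, Pták and Strakoš [9] on prescribed GMRES convergence curves. An unbounded gap between two non-greedy block sampling schemes appears in [10]. Here one matrix has to produce a prescribed rate for each of many randomized methods at once. We achieve this by letting the iterates themselves record which parameters are in use.

Section 2 contains the general bounds, the main theorem and its consequences. The examples are built in Section 3, and Section 4 closes with some comments.

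## 2. Iteration counts of the RB-SKM method

We begin with notation. Write $A^{(i)}$ for the $i$th row of $A$, $A_I$ for the rows indexed by $I$, and $P_I=A_I^\dagger A_I$. Let $x^\star$ solve (1), let $e^k=x^k-x^\star$, and let $\mathbb E^k$ denote expectation given the first $k$ iterations. All norms are Euclidean. For an integer $B\ge3$, put
$$\mathcal P=\{(\beta,\delta):1\le\delta\le\beta\le B\},\qquad \mathcal P^\circ=\{(\beta,\delta):2\le\delta<\beta\le B\}.$$
All matrices $A$ are standardized, have full column rank and have at least $B$ rows. We need one external result.

**Lemma 1** (Meshulam [11, Theorem 2]; see also [12, Fact 1.1]). *Every sequence generated by successive orthogonal projections onto members of a finite family of affine subspaces of a Euclidean space is bounded.*

If the family contains all coordinate hyperplanes, then even the set of *all* points reachable from $0$ is bounded. Indeed, one can return to $0$ after any finite sequence of projections, so otherwise concatenation would give an unbounded sequence.

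**Algorithm 1** (RB-SKM [1]). For $k=0,1,2,\dots$:

1. Draw a uniformly random set $\tau_k$ of $\beta$ row indices.
2. Let $I_k\subseteq\tau_k$ consist of $\delta$ indices with the largest values of $|A^{(i)}e^k|$.
3. Set $x^{k+1}=x^k+A_{I_k}^\dagger(b_{I_k}-A_{I_k}x^k)$, so that $e^{k+1}=e^k-P_{I_k}e^k$.

Ties may be broken by any rule that does not use future samples, and all our upper and lower bounds hold for every such rule. We define $T(\beta,\delta)$ as the least $k$ such that $\mathbb E\|e^k\|^2\le\frac12\|e^0\|^2$ for every $x^0$ and every tie rule. It depends on $A$ but not on $b$.

We first give the restrictions that every matrix obeys. The lower bound adapts the eigenvector argument of Strohmer and Vershynin [2, Section 3.1] to adaptively chosen blocks.

**Theorem 1.** *Let $1\le\delta\le\beta\le m$ and $\delta\le\gamma\le m$, and put $\Gamma=\max\{1,\binom\beta\delta/\binom\gamma\delta\}$. Then*
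$$T(\beta,\delta)\le6\,T(1,1)\qquad\text{and}\qquad T(\gamma,\gamma)\le6\,\Gamma\,T(\beta,\delta).\tag{2}$$

*Proof.* Let $\mu_\gamma>0$ be the least eigenvalue of $\mathbb EP_{\tau'}$, where $\tau'$ is a uniform $\gamma$-subset of the rows. A step with parameters $(\gamma,\gamma)$ contracts the mean squared error by $1-\mu_\gamma$. For any parameters, $\|P_{I_k}e^k\|^2\ge\max_{i\in\tau_k}(A^{(i)}e^k)^2$, whose conditional mean is at least $\mu_1\|e^k\|^2$. These standard estimates [4, 5] give
$$T(\gamma,\gamma)\le1+\frac{\ln2}{\mu_\gamma},\qquad T(\beta,\delta)\le1+\frac{\ln2}{\mu_1}.\tag{3}$$

Let $v$ be a unit eigenvector for $\mu_\gamma$, and run the method with parameters $(\beta,\delta)$ from $e^0=v$. We claim that
$$\mathbb E^j\|P_{I_j}v\|^2\le\Gamma\mu_\gamma .$$
If $\gamma\ge\beta$, extend $\tau_j$ to a uniform $\gamma$-set $\tau'$ and use $P_{I_j}\preceq P_{\tau'}$. If $\gamma<\beta$, let $\tau'$ be a uniform $\gamma$-subset of $\tau_j$. Given $\tau_j$ and $I_j$, it contains $I_j$ with probability $1/\Gamma$. Hence $\mu_\gamma=\mathbb E^j\|P_{\tau'}v\|^2\ge\Gamma^{-1}\mathbb E^j\|P_{I_j}v\|^2$, as claimed.

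Now take $k=T(\beta,\delta)$ and $M=(\mathbb E\|e^k\|^2)^{1/2}\le2^{-1/2}$. We have
$$1-v^Te^k=\sum_{j<k}(P_{I_j}v)^T(P_{I_j}e^j),\qquad\sum_{j<k}\|P_{I_j}e^j\|^2=1-\|e^k\|^2 .$$
The Cauchy–Schwarz inequality gives $(1-M)^2\le k\Gamma\mu_\gamma(1-M^2)$, and therefore $1/\mu_\gamma\le(3+2\sqrt2)\,\Gamma\,T(\beta,\delta)$. Since $1+(3+2\sqrt2)\ln2<6$, the second inequality in (2) follows from (3). The first follows in the same way from the case $\beta=\delta=\gamma=1$ of this bound. ∎

Our main theorem goes in the opposite direction. It is proved in Section 3.

**Theorem 2.** *Let $B\ge3$, $\eta\in(0,1)$, $\kappa_1>0$ and $\kappa_2,\dots,\kappa_B\ge0$, and put $U(\beta,\delta)=\sum_{d=1}^{\delta}\binom\beta d\kappa_d$. Let $R:\mathcal P\to(0,\infty)$ be any function such that*
$$\beta\kappa_1\le R(\beta,\delta)\le U(\beta,\delta),\qquad R(\beta,\beta)=U(\beta,\beta).\tag{4}$$
*For every sufficiently large integer $N$, there is a standardized matrix of full column rank $n=(B^2+3B+4)/2$ with the following property. For every $p\in\mathcal P$, every unit initial error $e^0$ and every $k\ge\eta N$, the RB-SKM method with parameters $p$ satisfies*
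$$(s_0^2-\eta)\exp\Big(-(1+\eta)\frac{R(p)k}{N}\Big)\le\mathbb E\|e^k\|^2\le(s_0^2+\eta)\exp\Big(-(1-\eta)\frac{R(p)k}{N}\Big),\tag{5}$$
*where $s_0$ is the last coordinate of $e^0$.*

Because the error is nonincreasing, (5) implies that
$$T(p)R(p)/N\to\ln2\qquad(p\in\mathcal P)\tag{6}$$
as $\eta\to0$ and $N\to\infty$. Note that (5) holds for arbitrarily large $k$, and it determines the rate for every initial error with $s_0^2>\eta$. The examples are therefore not tied to one tolerance or one starting point.

**Corollary 1.** *For every $f:\mathcal P^\circ\to(0,\infty)$ and every $\eta'>0$, there are a matrix $A$ and a number $c>0$ such that*
$$\Big|\frac{T(p)}{c\,f(p)}-1\Big|\le\eta'\qquad\text{for all }p\in\mathcal P^\circ .$$

*Proof.* Take $R=1/f$ on $\mathcal P^\circ$ and $R=U$ elsewhere. Condition (4) holds if $\kappa_1$ is small and $\kappa_2$ is large. Apply (6). ∎

To include SKM and RBK, call $f:\mathcal P\to(0,\infty)$ *admissible* if
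$$f(\gamma,\gamma)\le f(\beta,\delta)\le f(1,1)\qquad\text{whenever }(\beta,\delta)\in\mathcal P\text{ and }\delta\le\gamma\le B .$$

**Corollary 2.** *(a) For every $A$ there is an admissible $f$ with $f\le T\le36\cdot2^Bf$ on $\mathcal P$.*

*(b) For every admissible $f$ there are $A$ and $c>0$ with $cf\le T\le2^{B+1}cf$ on $\mathcal P$.*

*Proof.* (a) Let $M(\delta)=\min\{T(\beta',\delta'):(\beta',\delta')\in\mathcal P,\ \delta'\le\delta\}$. Put $f(\delta,\delta)=M(\delta)$, and put $f(\beta,\delta)=\min\{T(\beta,\delta),M(1)\}$ for $\delta<\beta$. Then $f$ is admissible and $f\le T$. Theorem 1 gives $T(\delta,\delta)\le6\cdot2^BM(\delta)$ and $T(\beta,\delta)\le6T(1,1)\le36\cdot2^BM(1)$.

(b) Put $\kappa_d=1/f(d,d)$. This sequence is nondecreasing, and $\kappa_1\le1/f(\beta,\delta)\le\kappa_\delta$. Take $R=U$ for $\delta=\beta$, and $R(\beta,\delta)=\max\{\beta\kappa_1,1/f(\beta,\delta)\}$ for $\delta<\beta$. Then (4) holds and $1\le Rf\le2^B$. Apply (6). ∎

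**Corollary 3.** *For $1\le\delta\le\gamma\le\beta$,*
$$\frac{\binom\beta\delta}{\binom\gamma\delta}\le\sup_A\frac{T(\gamma,\gamma)}{T(\beta,\delta)}\le6\,\frac{\binom\beta\delta}{\binom\gamma\delta}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply (6) with $B\ge\beta$, $R=U$ and $\kappa_\delta=1$, and let the other $\kappa_d$ tend to zero. ∎

**Remark 1** (connection to the U-shape). Taking $f=1$ when $\beta+\delta$ is even and $f=10^6$ otherwise gives a matrix on which every unit change of either parameter within $\mathcal P^\circ$ changes $T$ by a factor of about $10^6$. If the cost of an iteration is modelled by a positive function of $\beta$, $\delta$ and $n$, it can be absorbed into $f$. The total work is then arbitrary on $\mathcal P^\circ$ as well.

**Remark 2** (connection to one-step comparisons). From the same iterate and the same sample, keeping one more row never gives less progress. Comparisons of this kind are used in [6, Remark 4] and [7, Remark 4] to infer that the method with the larger block converges at least as fast. Corollary 1 shows that this inference is not valid in general, since $T(4,3)/T(4,2)$ is already unbounded. The particular conclusion of [6], that RBK on the whole sample is no slower than SKM, does hold for $T$ up to a factor 6, by Theorem 1.

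## 3. Construction of the examples

In our matrices the last coordinate of the error is nearly invisible to almost all rows. It is removed when the selected block contains one of certain rare groups of rows, which we call *keys*. Until then the other coordinates, suitably magnified, follow the RB-SKM method for an inconsistent system. We design that system so that some coordinates stay near a point that depends on $(\beta,\delta)$. The residuals of a key at this point decide whether the greedy step keeps the key or breaks it up.

### 3.1. The auxiliary system

**Lemma 2.** *For every $L>B$ there are $L$ hyperplanes in $\mathbb R^B$, including the coordinate hyperplanes, and numbers $0<\rho^-\le\rho^+$ such that:*

1. *any $B$ of the normals are linearly independent;*
2. *every point has distance at least $\rho^-$ from all but at most $B$ of the hyperplanes;*
3. *every point reachable from $0$ by projections onto intersections of at most $B$ of the hyperplanes has distance at most $\rho^+$ from each hyperplane.*

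*Proof.* Add $L-B$ generic hyperplanes to the coordinate hyperplanes. Then the first property holds, and no $B+1$ hyperplanes have a common point. The largest of the distances to $B+1$ given hyperplanes is a positive polyhedral convex function, so it attains a positive minimum. This gives $\rho^-$. Lemma 1 and the comment after it give $\rho^+$. ∎

A dilation multiplies $\rho^-$ and $\rho^+$ by a common factor.

Let $K=|\mathcal P^\circ|=(B-1)(B-2)/2$. Split the coordinates of $Y=\mathbb R^{n-1}$ into
$$Y=Y_1\oplus Y_2\oplus W\oplus V,$$
of dimensions $B,B,B,K$. Let $u_1,\dots,u_K$ be the coordinate vectors of $V$, which we identify with $\mathbb R^K$. Fix an accuracy $\alpha\in(0,1/(2B))$. The following choices are made in order and depend only on $B$ and $\alpha$.

**(i) Target points.** For $p=(\beta,\delta)\in\mathcal P^\circ$, let
$$\theta_p=\mathbb P\big(\mathrm{Bin}(\beta-1,Q)\le\delta-1\big).$$
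The lowest term of the polynomial $1-\theta_p$ in $Q$ is $\binom{\beta-1}{\delta}Q^\delta$, and this term determines $p$. We can therefore fix $Q\in(0,\alpha)$ so that the numbers $\theta_p$ are distinct. They lie in $[1/2,1]$. Put $a_j=1+j/K$, and define $v^p\in\mathbb R^K$ by
$$v^p_j=\frac{a_j}{a_j+\theta_p}\in\Big[\frac12,\frac45\Big].$$
The Cauchy matrix $(1/(a_j+\theta_p))$ is nonsingular. Hence for each $S\subseteq\mathcal P^\circ$ there is $\ell_S\in V$ with
$$\ell_S^Tv^p=-1\quad(p\in S),\qquad\ell_S^Tv^p=0\quad(p\notin S).\tag{7}$$

**(ii) Vectors in $W$.** Choose unit vectors $w_j,w_j'\in W$ for $j\le K$. For each $2\le d\le B$ and $S\subseteq\mathcal P^\circ$, choose a group $w_{d,S,1},\dots,w_{d,S,d}\in W$ of vectors of norm at most 1 whose sum is zero. We require that any $B$ or fewer among all these vectors and the coordinate vectors of $W$ be linearly independent, unless they include a whole group.

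To achieve this, take $w_j$, $w_j'$ and the first $d-1$ members of each group to be independent Gaussian vectors. Every proper part of a group then has a joint density, so the requirement holds almost surely. Finally rescale, using a common factor within each group.

**(iii) Low hyperplanes.** Apply Lemma 2 in $Y_1$ with $L_1\ge B/\alpha$, and dilate so that its constants satisfy $\rho_1^-\le\rho_1^+<1/8$. Choose $\chi>0$ such that
$$\chi\|\ell_S\|<\min\{1/2,\ \rho_1^-\|w_{d,S,1}\|\}\qquad\text{for all }d,S.\tag{8}$$

**(iv) High hyperplanes.** Choose $\Delta\in(0,1/2)$ with $10K\Delta^2\le\alpha\chi^2$. Apply Lemma 2 in $Y_2$ with $L_2\ge B^2/\Delta$, and dilate so that $\rho_2^-=2$. Put $\Lambda=11\rho_2^+$. Choose $\lambda>0$ with $6\Lambda^2\lambda^2\le\Delta^2$ and $\lambda\|\ell_S\|\le1$ for all $S$.

The function $R$ enters only through the multiplicities of the equations. By (4), for each $p=(\beta,\delta)\in\mathcal P^\circ$ there is $g_p\in[0,1]$ with
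$$R(p)=\beta\kappa_1+g_p\sum_{d=2}^\delta\binom\beta d\kappa_d .$$
Put $\kappa_{d,S}=\kappa_d\prod_{p\in S}g_p\prod_{p\notin S}(1-g_p)$, so that
$$\sum_S\kappa_{d,S}=\kappa_d,\qquad\sum_{S\ni p}\kappa_{d,S}=g_p\kappa_d.\tag{9}$$

A *type* is a pair $(h,c)\in Y\times\mathbb R$, standing for the equation $h^Ty+c=0$. Its *distance* at $y$ is $|h^Ty+c|/\|h\|$, which we read as $+\infty$ for the type $(0,1)$. Let $t>0$ be small and put $\sigma=t^{B^2+1}$. Table 1 lists the types and their weights.

**Table 1.** Types and weights.

| Name | Types $(h,c)$ | Weight of each type |
|---|---|---|
| low | the $L_1$ hyperplanes in $Y_1$ | $(1-Q)/L_1$ |
| high | the $L_2$ hyperplanes in $Y_2$ | $Q/L_2$ |
| $W$-reset | (coordinate vector of $W$, $0$) | $t$ |
| $V$-reset | $(u_j,0)$ | $\sigma^2$ |
| weak probe $j$ | $(w_j+\lambda u_j,\,0)$ | $\sigma(1+\lambda^2)$ |
| strong probe $j$ | $(w_j'+\Lambda\lambda u_j,\,-\Lambda)$ | $\sigma a_j(1+\Lambda^2\lambda^2)/\Lambda^2$ |
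| key $(d,S)$, of size $d$ | $(w_{d,S,1}+\lambda\ell_S,\,0)$; $(w_{d,S,i},\,1)$ for $1<i<d$; $(w_{d,S,d}-\lambda\ell_S,\,1)$ | $(\kappa_{d,S}/(d!\,N))^{1/d}$ |
| key of size 1 | $(0,1)$ | $\kappa_1/N$ |

We call the low and high types *fillers*. Their total weight is 1. The auxiliary system contains $\lceil N^2\pi\rceil$ copies of each type of weight $\pi$. A set of equations *contains a key* if it includes a copy of every type of that key. By (ii) and Lemma 2, at most $B$ distinct types that contain no key have linearly independent vectors $h$.

An *auxiliary run* with parameters $(\beta,\delta)$ is a sequence $y^k\in Y$ defined as follows. Draw $\beta$ equations uniformly without replacement, and select $\delta$ of them with the largest distances at $y^k$, under any tie rule. If the selected block contains a key, call the step a *hit* and put $y^{k+1}=y^k$. Otherwise, project $y^k$ onto the solution set of the block. Let $\zeta$ be the number of steps up to and including the first hit.

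Let $\Omega$ be the set of points reachable from $0$ by projections for arbitrary key-free sets of at most $B$ types. It does not depend on the weights, and it is bounded by Lemma 1. Each projection acts separately on $Y_1$, $Y_2$ and $W\oplus V$. Hence on $\Omega$ the low distances are at most $\rho_1^+$ and the high distances are at most $\rho_2^+$.

From now on, constants in $O(\cdot)$ depend only on $B$ and $\alpha$. For fixed $t$ and all large $N$, the key weights are at most $\sigma^2$, and
$$\text{each ordered list of }\beta\text{ types is drawn with probability }(1+O(t))\times(\text{product of its weights}).\tag{10}$$
This holds because the total weight is $1+O(t)$ and all nonzero multiplicities tend to infinity with $N$.

### 3.2. The impact of the parameters on the auxiliary run

Define $v(y)\in\mathbb R^K$ by $v_j(y)=\lambda u_j^Ty$. Call $y$ *clean* if its $W$-component is zero. For $p\in\mathcal P^\circ$, call $y$ *good* if it is clean and $\|v(y)-v^p\|\le\chi$. For $p\notin\mathcal P^\circ$, call every point good. The next proof is a drift argument of the kind used in stochastic approximation [13].

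**Lemma 3.** *For every sufficiently small $t$ there is $J$ such that, for all large $N$, every auxiliary run with parameters in $\mathcal P$ and $y^0\in\Omega$ satisfies*
$$\frac1J\sum_{k<J}\mathbb P(y^k\text{ is not good})\le\alpha .$$

*Proof.* Let $p=(\beta,\delta)\in\mathcal P^\circ$, and let $q_k$ be the probability that $y^k$ is not clean. A clean point stays clean unless the sample includes a probe or a key type, which has probability $O(\sigma)$. With probability at least $t^{B^2}/2$, the $i$th of the next $B$ samples consists only of copies of the $i$th $W$-reset, for every $i\le B$. This makes any point clean. Thus $q_{k+B}\le(1-t^{B^2}/2)q_k+O(\sigma)$, and so
$$\frac1J\sum_{k<J}q_k=O(t)+O\Big(\frac1{\sigma J}\Big).\tag{11}$$

Fix $j$, and write $v=v_j(y^k)$ and $X=X_k=v-v_j^p$. Suppose that $y^k$ is clean. Apart from samples of total probability $O(\sigma t)$, the value of $v$ can change only if the sample consists of one probe with index $j$ and $\beta-1$ fillers. If that probe is selected, the increment of $v$ is
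$$-\frac{\lambda^2v}{1+\lambda^2}\quad\text{(weak probe)},\qquad-\frac{\Lambda^2\lambda^2(v-1)}{1+\Lambda^2\lambda^2}\quad\text{(strong probe)}.\tag{12}$$
Let $\varphi$ and $\psi$ be the probabilities that the weak and the strong probe, respectively, are selected from such a sample. Here the position of the probe is uniform, and the fillers are drawn independently according to their weights. We have three facts.

- If $v\ge1/2$, the weak probe outranks every low type. It is selected whenever at most $\delta-1$ fillers are high, so $\varphi\ge\theta_p$.
- If $|v|\le1$, all but at most $B$ high types outrank the weak probe. Hence $\varphi\le\theta_p+B^2/L_2\le\theta_p+\Delta$.
- If $v\le4/5$, the strong probe has distance at least $\Lambda/10>\rho_2^+$. Hence $\psi=1$.

Put $F=\varphi v+a_j\psi(v-1)$, and recall that $\theta_pv_j^p=a_j(1-v_j^p)$. If $X\ge0$, then
$$F\ge\theta_pv-a_j(1-v_j^p)=\theta_pX .$$
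If $X<0$, then $\psi=1$ and $\varphi v\le\theta_pv_j^p+\Delta$, so $F\le a_jX+\Delta$. In both cases,
$$2XF\ge X^2-\Delta^2.\tag{13}$$

By (10), (12), Table 1 and the boundedness of $\Omega$,
$$\mathbb E^k[X_{k+1}^2]-X^2\le\beta\sigma\lambda^2\big(-2XF+\lambda^2v^2+a_j\Lambda^2\lambda^2(v-1)^2\big)+O(\sigma t).$$
The last two terms in the parentheses sum to at most $6\Lambda^2\lambda^2(1+X^2)\le\Delta^2(1+X^2)$. At a point that is not clean, the left side is $O(\sigma)$. Together with (13), this yields
$$\mathbb EX_{k+1}^2-\mathbb EX_k^2\le\beta\sigma\lambda^2\Big(2\Delta^2-\frac12\mathbb EX_k^2\Big)+O(\sigma t+\sigma q_k).$$
Summing over $k<J$ and using (11), we obtain
$$\frac1J\sum_{k<J}\mathbb EX_k^2\le4\Delta^2+O(t)+O\Big(\frac1{\sigma J}\Big).$$

Take $t$ small and then $J$ large, so that this is at most $5\Delta^2$ and (11) is at most $\alpha/2$. Summing over $j$ and applying Markov's inequality, the average of $\mathbb P(\|v(y^k)-v^p\|>\chi)$ is at most $5K\Delta^2/\chi^2\le\alpha/2$. ∎

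We now fix $t$ and $J$ as in Lemma 3. We take $t$ so small that the relative error in (10) and the total weight of the non-fillers are both at most $\alpha$. Below, $C$ denotes constants that depend only on $B$ and $\kappa_1,\dots,\kappa_B$. In particular, they do not depend on $\alpha$.

**Lemma 4.** *For all large $N$, every auxiliary run from $0$ with parameters $p\in\mathcal P$ satisfies, for all $k\ge0$,*
$$(1-\alpha)\exp\Big(-\frac{(R(p)+C\alpha)k}{N}\Big)\le\mathbb P(\zeta>k)\le(1+\alpha)\exp\Big(-\frac{(R(p)-C\alpha)k}{N}\Big).$$

*Proof.* Fix a point of $\Omega$. Call a sample *regular* for a key if it consists of one copy of each type of that key, together with low types of distance at least $\rho_1^-$. By Lemma 2, those low types have total weight between $1-2\alpha$ and 1. By (10), the probability that the sample is regular for the key $(d,S)$, and the probability that it contains this key, are both within $C\alpha/N$ of
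$$\frac{\beta!}{(\beta-d)!}\cdot\frac{\kappa_{d,S}}{d!\,N}=\binom\beta d\frac{\kappa_{d,S}}N\qquad(d\le\beta).$$
For the key of size 1, the corresponding value is $\beta\kappa_1/N$. Thus a sample contains a key with probability at most $C/N$, and irregular samples contribute at most $C\alpha/N$ to this probability.

Consider a regular sample at a good point. The key of size 1 is always selected. Every sampled key is selected if $\delta=\beta$, and no key of size $d>\delta$ can be selected. It remains to treat $p\in\mathcal P^\circ$ and a key $(d,S)$ with $2\le d\le\delta$. Its residuals are
$$\ell_S^Tv(y),\ 1,\ \dots,\ 1,\ 1-\ell_S^Tv(y),$$
and its vectors $h$ have norm at most 2. By (7) and (8), all its types except possibly the first have distance at least $1/4$.

If $p\in S$, the first type also has distance at least $1/4$. The whole key then outranks the low types and is selected. If $p\notin S$, the first type has distance less than $\rho_1^-$, by (8). It is then the strictly smallest entry of the sample, and it is discarded because $\delta<\beta$.

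By (4) and (9), the probability of a hit from a good point is therefore within $C\alpha/N$ of $R(p)/N$. By Lemma 3, the expected number of hits in any $J$ consecutive steps, given the past, is within $C\alpha J/N$ of $R(p)J/N$. The expected number of pairs of hits is at most $(CJ/N)^2$. So for large $N$ the same estimate holds for the probability of at least one hit in these steps. Multiplying over consecutive windows of length $J$, and using $J/N\to0$, proves the lemma. ∎

### 3.3. The consistent system

For $\varepsilon\in(0,1)$, let $A$ have one row
$$\frac{(h^T,\ \varepsilon c)}{\sqrt{\|h\|^2+\varepsilon^2c^2}}$$
for each equation $(h,c)$ of the auxiliary system. Let $z$ be the last coordinate vector of $\mathbb R^n$. The matrix $A$ is standardized. It has full column rank because every coordinate vector is one of its rows, up to sign.

**Lemma 5.** *Fix $N$, an integer $k_1$ and $\iota>0$. For all sufficiently small $\varepsilon$, the following hold.*

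1. *$\|P_Iz\|\le\iota$ for every key-free set $I$ of at most $B$ rows.*
2. *Every RB-SKM run from $e^0=z$ with parameters in $\mathcal P$ can be coupled with an auxiliary run from $0$ that uses the same samples, so that for all $k\le k_1$,*
$$\|e^k\|^2\ge1-\iota\quad\text{if }\zeta>k,\qquad\|e^k\|^2\le\iota\quad\text{if }\zeta\le k .$$

*Proof.* Write the error as $(\varepsilon y,s)$. For a key-free block, collect its distinct types in a matrix $H$ of full row rank and a vector $c$, and put $G=HH^T+\varepsilon^2cc^T$. The projection step is
$$y'=y-H^TG^{-1}(Hy+sc),\qquad s'=s-\varepsilon^2c^TG^{-1}(Hy+sc).$$
Taking $y=0$ and $s=1$ gives the first claim.

The formula also shows that, along any fixed sequence of key-free blocks started at $(0,1)$, we have $s\to1$ and $y$ tends to the auxiliary iterate as $\varepsilon\to0$. The absolute residual of each row, divided by $\varepsilon$, then tends to the distance of its type. This includes the value $+\infty$ for the row $z$.

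There are finitely many block sequences of length at most $k_1$. Hence, for small $\varepsilon$, every strict inequality between distances along such a sequence also holds between the corresponding residuals. Up to step $\min\{\zeta,k_1\}$, each block selected by RB-SKM is therefore a permitted choice for the auxiliary run. We let the auxiliary run make these choices and continue it arbitrarily afterwards.

Before the first hit, $s^2\ge1-\iota$ for small $\varepsilon$. The unnormalized rows of a key of size $d\ge2$ sum to $\varepsilon(d-1)z$, and the key of size 1 is $z$ itself. At a hit the projection thus annihilates $z$, and the new error has norm at most $\varepsilon\|y\|$, which tends to zero. The error never increases afterwards. ∎

*Proof of Theorem 2.* Write $r=R(p)$. A *wipe* is a string of $n-1$ consecutive iterations in which the $i$th sample consists only of copies of the $i$th coordinate row. After a wipe, the error is a multiple of $z$. For all large $N$, any given $n-1$ consecutive iterations form a wipe with probability at least some $\omega>0$ that is independent of $N$ and $\varepsilon$.

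Fix a large $N$. Choose $k_0\ge n$ with $\omega(1-\alpha)^2\ge\exp(-\alpha k_0/N)$. Then choose $\varepsilon$ by Lemma 5, with $k_1=\max\{2N,\lceil k_0/\alpha\rceil\}$ and $\iota=\alpha/N$.

First, we show that every run from $e^0=z$ satisfies
$$\mathbb E\|e^k\|^2\ge(1-\alpha)^2\exp(-(r+C\alpha)k/N)\qquad\text{for all }k\ge0.\tag{14}$$
For $k\le k_1$, this follows from Lemmas 4 and 5. For larger $k$, consider the event that the first $k_0-n+1$ steps contain no hit and the next $n-1$ steps form a wipe. The same lemmas and the choice of $k_0$ give
$$\mathbb E\big[\|e^{k_0}\|^2\,\mathbf 1\{e^{k_0}\in\mathbb Rz\}\big]\ge\exp(-(r+C\alpha)k_0/N).$$
The method is invariant under scaling of the error, and this bound holds for every tie rule, so it can be iterated. Since the error is nonincreasing, we get $\mathbb E\|e^k\|^2\ge\exp(-(r+C\alpha)(k+k_0)/N)$. For $k>k_1$ we have $k_0\le\alpha k$, and (14) follows.

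Second, let $e^0$ be any unit vector. Let $\nu$ be the time at which the first wipe is completed. Let $\mathcal E$ be the event that $\nu\le\sqrt N$ and that none of the first $\nu$ samples contains a key. This event depends only on the samples, and for large $N$,
$$\mathbb P(\mathcal E^c)\le(1-\omega)^{\lfloor\sqrt N/(n-1)\rfloor}+C/\sqrt N\le\alpha .$$
On $\mathcal E$ we have $e^\nu=sz$. By the first part of Lemma 5, $|s^2-s_0^2|\le2\iota\sqrt N\le\alpha$. Applying (14) from the stopping time $\nu$ gives
$$\mathbb E\|e^k\|^2\ge\mathbb E\big[\mathbf 1_{\mathcal E}\|e^{\nu+k}\|^2\big]\ge(s_0^2-C\alpha)\exp(-(r+C\alpha)k/N).\tag{15}$$

Third, let $\sqrt N\le k\le2N$, with $\alpha$ small and $N\ge\alpha^{-2}$. Lemmas 4 and 5, applied from time $\nu$, give
$$\mathbb E\|e^k\|^2\le\alpha+(s_0^2+\alpha)\Big[(1+\alpha)\exp\Big(-\frac{(r-C\alpha)(k-\sqrt N)}N\Big)+\iota\Big]\le(s_0^2+C\alpha)\exp(-rk/N).$$
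In particular, $N$ iterations from any error multiply its mean square by at most $\exp(-r+C\alpha)$. Any $k\ge\sqrt N$ is a number in $[\sqrt N,2N]$ plus a multiple of $N$. Hence
$$\mathbb E\|e^k\|^2\le(s_0^2+C\alpha)\exp(-(r-C\alpha)k/N)\qquad\text{for all }k\ge\sqrt N.\tag{16}$$

Finally, $r\ge\kappa_1$, and $C$ does not depend on $\alpha$. We may therefore choose $\alpha$ at the outset so that $C\alpha\le\eta\min\{1,\kappa_1\}$, and then take $N\ge\eta^{-2}$. Now (15) and (16) give (5). ∎

**Remark 3** (connection to spectral bounds). Two functions $R$ and $R'$ with the same $\kappa_1$ can be realized by matrices satisfying
$$(1-\eta)A^TA\preceq A'^TA'\preceq(1+\eta)A^TA .$$
To see this, use the same $\alpha$, $t$, $N$ and $\varepsilon$ for both. The matrices then differ only in the multiplicities of the keys of size at least 2. For $e=(\varepsilon y,s)$, these keys contribute $o(1)N^2\varepsilon^2(\|y\|^2+s^2)$ to $\|Ae\|^2$ as $N\to\infty$, uniformly in $\varepsilon$. The coordinate types of $Y$ and one strong probe already contribute at least a fixed multiple of $N^2\varepsilon^2(\|y\|^2+s^2)$. Consequently, knowing all singular values to a fixed relative accuracy says nothing in general about which pair in $\mathcal P^\circ$ is best.

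## 4. Concluding remarks

For parameters in a fixed finite range, the two inequalities of Theorem 1 are the only restrictions on the ratios of worst-case iteration counts, up to constants depending on the range. Among the methods with $2\le\delta<\beta$ there is no restriction at all. A proof of the U-shape observed in [1], or a rule for the optimal parameters based on approximate singular values, must therefore assume more about the matrix.

Our examples rely on repeated rows, exact linear dependences and severe ill-conditioning, and $m$ is far larger than $B$. They do not address the case in which $\beta$ is comparable to $m$. It remains to find out which functions $T$ occur when the condition number is bounded, or when the rows are in general position.

## References

[1] Y. Zhang, H. Li, Randomized block subsampling Kaczmarz-Motzkin method, arXiv:2211.16682 (2022).

[2] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

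[3] D. Needell, J. A. Tropp, Paved with good intentions: Analysis of a randomized block Kaczmarz method, Linear Algebra Appl. 441 (2014) 199–221.

[4] R. M. Gower, P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015) 1660–1690.

[5] J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz-Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017) S66–S87. Numbering as in arXiv:1605.01418.

[6] J. Haddock, A. Ma, Greed works: An improved analysis of sampling Kaczmarz-Motzkin, SIAM J. Math. Data Sci. 3 (2021) 342–368. Numbering as in arXiv:1912.03544.

[7] Y. Zhang, H. Li, Block sampling Kaczmarz-Motzkin methods for consistent linear systems, Calcolo 58 (2021) 39. Numbering as in arXiv:2011.06688.

[8] M. Dereziński, E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, arXiv:2208.09585 (2022).

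[9] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465–469.

[10] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss-Seidel, arXiv:1701.03863 (2017).

[11] R. Meshulam, On products of projections, Discrete Math. 154 (1996) 307–310.

[12] H. H. Bauschke, T. T. Tung, On a result by Meshulam, arXiv:2506.22553 (2025).

[13] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951) 400–407.
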